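# Tight Revenue Guarantees for Truthful Auctions with Multiplicative-Weights Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider repeated truthful single-item auctions among $n\ge2$ bidders who have persistent values, never overbid, and learn by multiplicative weights with full feedback and comparable rates. Aggarwal et al. (2024) showed that randomization recovers Myerson's revenue from such bidders. We determine how much more can be guaranteed by an auctioneer who cannot react to past bids. Bids and values lie on a common grid in $[0,1]$. The guarantees concern positive values, in the limit of a long horizon and then a fine grid.

If the highest value lies in $[1/H,1]$, the best guaranteed fraction of it is, up to an absolute constant factor,
$$\Pr\big[U_1\cdots U_n\le 1/(1+\ln H)\big],$$
where the $U_j$ are independent uniform variables. For fixed $n$, the best fraction is asymptotic to $(\ln\ln H)^{n-1}/((n-1)!\ln H)$. It passes from $0$ to $1$ at $n\approx\ln\ln H$. The upper bound covers all oblivious schedules of truthful auctions, while the lower bound uses one auction, drawn at the start.

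For two bidders we characterize all guarantees that depend on the highest value. The optimal additive loss is about $0.204$, compared with $1/e$ for rational bidders. We also show that two learners in a fixed *deterministic* auction yield only the guarantees of rational bidders. The advantage of randomized over deterministic fixed auctions is unbounded, even for i.i.d. regular values.

## 1 Introduction

In a truthful auction, the price offered to a bidder depends only on the competing bids. With independent values these bids say nothing about what he would pay. This is why the optimal auction of Myerson (1981) leaves the winner an information rent.

Now let the bids come from learning algorithms whose values persist over many rounds. Kolumbus and Nisan (2022) found that, under the multiplicative weights update (MWU), the runner-up of a second-price auction keeps underbidding. Aggarwal, Gupta, Perlroth and Velegkas (2024) extended this to general deterministic auctions. They also showed that a little randomization makes all bids converge to the values and restores Myerson's revenue. These works measure what is lost relative to rational bidding, and they leave two questions open. What is the most that a truthful auction can earn from learners? And do randomized auctions improve on *all* deterministic ones, or only on second-price auctions with reserves?

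We answer both in terms of prior-free guarantees. The best auctions deliberately prevent convergence to truthful bidding. What a loser learns depends on what the winner bids, so the small amount by which he underbids can record the winner's value. The auction reads this record when it sets the winner's price. Truthfulness limits how much each loser can record, and that limit determines the optimal guarantee.

### 1.1 Our Results and Techniques

Let $W_n$ be a product of $n$ independent uniform variables on $[0,1]$. Its distribution function is the concave function
$$\Psi_n(u)=\Pr[W_n\le u]=u\sum_{k=0}^{n-1}\frac{\ln^k(1/u)}{k!},\qquad 0<u\le1 .$$
Throughout, bidders never overbid and the auctioneer does not react to past bids. Our positive results assume full feedback, comparable learning rates, values bounded away from zero, a sufficiently fine grid and a sufficiently long horizon.

**A Payment Inequality for Learners.** Myerson's payment formula charges a bidder with value $\theta$ and interim allocation $X$ the amount $\int_0^\theta (X(\theta)-X(s))\,ds$. We show that a learner pays at most
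$$P_nX(\theta):=\int_0^\theta\Psi_n\big(X(\theta)-X(s)\big)\,ds, \tag{1}$$
provided that values are independent and the competitors' mass functions are nonincreasing (Theorem 3.1). Myerson's formula is $P_1$. The inequality holds for every horizon and all learning rates. Its proof applies a one-sided Hardy–Littlewood maximal inequality once for each competitor.

**The Exact Optimum for Two Bidders.** With two bidders, a guarantee $R(\max_i v_i)$ is attainable exactly when $R\le P_2X$ for some distribution function $X$ (Theorem 5.1). The auction that attains it is essentially a second-price auction whose reserve is a fine sawtooth function of the losing bid. The optimal additive loss against the highest value is $1/e_2$. Here $e_n$ is the expected number of independent copies of $W_n$ that must be added to exceed $1$, so $e_1=e$. For two uniform values, we earn arbitrarily close to $35/72$, whereas Myerson's revenue is $30/72$.

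**Tight Bounds for Any Number of Bidders.** If the highest value is at least $1/H$, the best guaranteed fraction of it is between $0.31$ and $1$ times $\Psi_n(1/(1+\ln H))$, for all $n\ge2$ and $H>1$ (Theorem 5.4). The upper bound is asymptotically exact for fixed $n$ and across the transition at $n\approx\ln\ln H$. The optimal additive loss is $2^{-\Theta(n)}$. To match the maximal inequality, we tile the space of losing bids with hyperbolic regions and teach the losers the corner of the tile that contains their values.

**The Value of Randomization.** With two MWU bidders, fixed deterministic auctions attain only the curves below some $P_1X$ (Theorem 6.1). For a family of i.i.d. regular distributions they earn $O(\ln\ln\ln H)$ times Myerson's revenue, while randomized auctions earn $(1+o(1))\ln\ln H$ times it (Theorem 6.2).

| Setting | Best additive loss | Best fraction |
|---|---|---|
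| Rational bidders, any $n$ | $1/e$ | $1/(1+\ln H)$ |
| Two learners, fixed deterministic auction | $1/e$ | $1/(1+\ln H)$ |
| Two learners | $1/e_2\approx0.204$ | $\sim\ln\ln H/\ln H$ |
| $n$ learners | between $2^{-n-1}$ and $2^{1-n/2}$ | $\Theta\big(\Psi_n(1/(1+\ln H))\big)$ |

### 1.2 Related Work

The closest work is Aggarwal et al. (2024), whose model we use. We also borrow their device of teaching bidders through rare random offers. They and Kolumbus and Nisan (2022) observed that the runner-up's bid probabilities increase up to his value, and this observation is the starting point of our upper bound. The regret lower bounds of Aggarwal et al. are witnessed by adjacent values, so they are consistent with our gains at separated values.

Revenue above Myerson's is known in other learning models. With values redrawn in every round, Braverman et al. (2018) and Cai et al. (2023) extract the full surplus from mean-based buyers who may overbid. For a single buyer who does not overbid, Braverman et al. obtain $\Theta(\ln\ln H)$ times the monopoly revenue on the equal-revenue distribution. These auctions are non-truthful and change over time. With a persistent value, an *adaptive* seller can identify the value and extract it (Okumura, 2025; see also Brown et al., 2023). Kumar et al. (2024) and Zhao (2026) design learners that hold the seller to Myerson's revenue when values are redrawn.

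Our auctions exploit correlation, as do those of Crémer and McLean (1988), but here the correlation is created by learning. The rational benchmarks in the table are known from prior-free pricing (Bergemann and Schlag, 2008; Eren and Maglaras, 2010).

Several tools come from elsewhere. The maximal inequality is due to Hardy and Littlewood (1930) and Riesz (1932), and its iteration over coordinates to Jessen, Marcinkiewicz and Zygmund (1935). The hyperbolic tiling adapts Bohr's construction (see Saks, 1935). Our rule for reading the losing bids is modeled on the Poisson matching approach of Li and Anantharam (2021) to coding with side information. Perturbations of rapidly decreasing probability are familiar from implementation theory (Abreu and Matsushima, 1992).

## 2 Model

One item is sold in each of $T$ rounds to $n\ge2$ bidders. Bidder $i$ has a persistent value $v_i\in B_\Delta=\{0,1/\Delta,\dots,1\}$. An auction maps $b\in B_\Delta^n$ to winning probabilities $x_i(b)$, with sum at most one, and payments $p_i(b)\ge0$. The utility of bidder $i$ is $u_i(b)=v_ix_i(b)-p_i(b)$. The auction is *truthful* if, for all values and opposing bids, bidding one's value is optimal and gives nonnegative utility. It is *deterministic* if every $x_i(b)$ is $0$ or $1$.

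In round $t$, conditionally on the past, the bids $b_i^t$ are drawn independently from distributions $\mu_i^t$ on $B_\Delta\cap[0,v_i]$. Each bidder then observes $u_i^t(b,b_{-i}^t)$ for every $b$. The *loss* of bid $b$ in a round is its utility shortfall relative to bidding $v_i$. We write $L_i^t(b)$ for its total loss before round $t$.

Fix $\Gamma\ge1$ and a scale $\eta=\eta_T\in(0,1]$ with $\eta T\to\infty$. An *MWU bidder* uses $\mu_i^t(b)\propto e^{-\eta_iL_i^t(b)}$ for some $\eta_i\in[\eta,\Gamma\eta]$. Most of our results need less.

**Definition 2.1 (Monotone and Smooth Learners).** A learner is *monotone* if $\mu_i^t(b)\ge\mu_i^t(b')$ whenever $b$ did at least as well as $b'$ in every earlier round. It is *smooth* if it is monotone and
$$\mu_i^t(v_i)-\Gamma\eta L_i^t(b)\le\mu_i^t(b)\le e^{-\eta L_i^t(b)} . \tag{2}$$

MWU is monotone at any rate, and MWU bidders are smooth. So is lazy projected gradient ascent with a rate in $[\eta,\Gamma\eta]$, for which $\mu_i^t(b)=(\mu_i^t(v_i)-\eta_iL_i^t(b))^+$.

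A *policy* is a random sequence of $T$ truthful auctions, drawn before round one and independently of the values. It is *static* if it draws one auction and repeats it. It is *deterministic static* if that auction is always deterministic. Let $\mathrm{Rev}_T(v)$ be the expected revenue per round.

**Definition 2.2 (Attainable Guarantee).** A *guarantee* is a nondecreasing function $R:(0,1]\to[0,1]$ that is continuous at $1$. Fix the learners. A class of policies *attains* $R$ if, for every $\varepsilon>0$, all large $\Delta$, and all large $T$ (depending on $\Delta$), some policy in the class satisfies
$$\mathrm{Rev}_T(v)\ge R(\max_iv_i)-\varepsilon\qquad\text{for all }v\in B_\Delta^n\text{ with }\min_iv_i\ge\varepsilon .$$

The policies we construct do not depend on $T$, and they depend on the learners only through $\Gamma$. A *distribution function* always refers to a distribution on $[0,1]$. All proofs are in the appendix.

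## 3 A Payment Inequality for Truthful Auctions

In a truthful auction, raising a bid towards one's value never hurts. Hence a monotone learner's bid distribution is a mixture of uniform distributions on intervals $[a,v_i]$. The auctioneer can influence the left endpoints, but the right endpoint is always the value. A maximal inequality bounds what she can gain from this freedom.

**Theorem 3.1 (Payment Inequality).** *Let the learners be monotone and the values independent. Suppose that each $v_j$, $j\ne i$, has a nonincreasing mass function on $B_\Delta$. Fix any policy and horizon. Let $X(s)$ be the probability, averaged over rounds, that $i$ wins when he bids $s$ rounded down to $B_\Delta$ and the others bid their values. Given $v_i=\theta$, the expected payment of $i$ per round is at most $P_nX(\theta)$.*

Raising $X(1)$ to $1$ only increases $P_nX$, so we may treat $X$ as a distribution function. Taking the competitors' values to be small and uniform gives a prior-free bound.

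**Corollary 3.2.** *If policies attain $R$ against $n$ monotone learners, then $R\le P_nX$ for some distribution function $X$.*

For rational bidders the same argument gives $R\le P_1X$, which is the revenue of a random posted price.

## 4 Recording the Winner's Value in the Losing Bids

We now show that one fixed auction can control the left endpoints. We mix several auctions with probabilities $\kappa,\kappa^2,\dots$, so that the bidders absorb their lessons one after another.

**Lemma 4.1 (Steering).** *Fix $v$ and truthful auctions $A_0,\dots,A_D$. Let $\ell_j^d(b_j,b_{-j})$ be the loss of $b_j$ in $A_d$. Let $S^0\supseteq\dots\supseteq S^D\ni v$ be product sets, with $S^0_j=B_\Delta\cap[0,v_j]$. Suppose that for all $j$ and $1\le d\le D$:*

- *(a) $\ell_j^d(b_j,v_{-j})>0$ for $b_j\in S_j^{d-1}\setminus S_j^d$;*
- *(b) $\ell_j^d(b_j,b_{-j})=0$ for $b_j\in S_j^D$ and $b_{-j}\in S_{-j}^{d-1}$;*
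- *(c) $\ell_j^0(b_j,b_{-j})=0$ for $b_j\in S_j^D$ and all $b_{-j}$.*

*For $0<\kappa\le1/2$, consider the auction that runs $A_d$ with probability $\kappa^d$ for $d\ge1$, and $A_0$ otherwise. Smooth learners in this auction satisfy*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,d_{\rm TV}\Big(\prod_j\mu_j^t,\ \mathrm{Unif}(S^D)\Big)\le C\kappa ,$$
*where $C$ does not depend on $\kappa$ or $\eta$.*

The auction $A_0$ will collect the revenue. A *ladder* is a list $0=\pi_0<\pi_1<\dots<\pi_K<1$ whose positive entries lie outside $B_\Delta$. The *level* of $s\in[0,1]$ is the largest $k$ with $\pi_k\le s$, and we write $\lfloor s\rfloor_\pi=\pi_k$. The *leader* of a profile is the bidder of highest level, with ties broken by index.

Put $m=n-1$ and fix a *reserve rule* $r:B_\Delta^m\to\{\pi_0,\dots,\pi_K\}$. The *selling auction* offers bidder $j$ the smallest ladder price that is at least $r(b_{-j})$ and that, as a bid, would make him the leader, if such a price exists. He buys if his bid reaches that price. This auction is truthful, and only the leader can buy. A leader $i$ of level $k$ buys exactly when $r(b_{-i})\le\pi_k$.

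**Definition 4.2 (Nested Tiling).** Fix an origin $o\in\mathbb R^m$, a mesh $\sigma>0$, an integer $N\ge2$ and a depth $D$. The cubes of *generation* $d$ are $o+\sigma N^{1-d}(z+[0,1)^m)$ for $z\in\mathbb Z^m$. Their *walls* in coordinate $j$ are the numbers in $o_j+\sigma N^{1-d}\mathbb Z$.

A *nested tiling* is a chain $\mathbb R^m=Z_1\supseteq\dots\supseteq Z_{D+1}=\emptyset$ with two properties. Each $Z_d$ is a union of generation-$d$ cubes. For each such cube $C\subseteq Z_d$, the *tile* $C\setminus Z_{d+1}$ is downward closed in $C$.

The tiles partition $\mathbb R^m$. The *anchor* $a(y)$ of a point in the tile $C\setminus Z_{d+1}$ is the lower corner of $C$. Thus the box $[a(y),y]$ lies in the tile of $y$. A value profile is *clear* if no interval $[v_j-\sigma,v_j]$ contains a ladder price.

**Proposition 4.3 (Recording the Level).** *Fix a ladder, a reserve rule and $\varepsilon>0$. Fix nested tilings $\mathcal Z_0,\dots,\mathcal Z_K$ of common mesh $\sigma$ and depth $D$, with no wall in $B_\Delta$, and let $a_k$ be the anchor map of $\mathcal Z_k$.*

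*There is a truthful auction with the following property. Let $v$ be clear, with leader $i$ of level $k$. Draw $b$ uniformly from the grid profiles with*
$$b_i\in[\pi_k,v_i],\qquad b_{-i}\in[a_k(v_{-i}),v_{-i}] . \tag{3}$$
*Against smooth learners, $\liminf_T\mathrm{Rev}_T(v)$ is at least the expected revenue of the selling auction at $b$, minus $\varepsilon$.*

In words, the winner's level selects a tiling, and the losers bid between their values and the anchor in that tiling.

## 5 Revenue Maximization with Randomized Truthful Auctions

Fix smooth learners. Let $\gamma_n$ be the infimum of the $\gamma$ for which $(\theta-\gamma)^+$ is attainable. Let $\rho_n(H)$ be the supremum of the $\rho$ for which $\rho\,\theta\,\mathbf 1\{\theta\ge1/H\}$ is attainable. The results of this section hold both for all policies and for static policies.

**Two Bidders.** Let the reserve be a periodic function of the losing bid which, in each period, descends through the quantiles of $X$. Place the anchors where this sawtooth first becomes affordable to the winner. The loser's value lies a uniform fraction of a period above its anchor, and his bid lies a uniform fraction of that distance above it. The reserve therefore falls short of the winner's quantile by only $W_2$. The same sawtooth works for every value of the winner.

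**Theorem 5.1 (Two-Bidder Characterization).** *Against two smooth learners, a guarantee $R$ is attainable if and only if $R\le P_2X$ for some distribution function $X$.*

*More precisely, for every $X$, every $\varepsilon>0$ and all large $\Delta$, some static policy satisfies, for all large $T$,*
$$\mathrm{Rev}_T(v)\ge v_L\Psi_2(X(v_H))+\int_{v_L}^{v_H}\Psi_2\big(X(v_H)-X(s)\big)ds-\varepsilon \tag{4}$$
*whenever $v_L=\min\{v_1,v_2\}\ge\varepsilon$, where $v_H=\max\{v_1,v_2\}$.*

**Corollary 5.2.** *We have $\gamma_2=1/e_2<1/4$. Moreover, for two independent uniform values, any $\varepsilon>0$, and large enough $\Delta$ and then $T$, a fixed truthful auction earns at least $35/72-\varepsilon$ per round.*

Numerically $e_2\approx4.89$. No proof uses this value.

**Many Bidders.** For $n\ge3$, we give each ladder price an independently shifted hyperbolic tiling. The reserve is the price in whose tiling the losing bids span the smallest normalized volume with their anchor. This volume is nearly uniform for an incorrect price, and is distributed nearly as $W_n$ for the correct one.

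**Proposition 5.3 (Choosing among $K$ Prices).** *Fix a random ladder whose $K$ positive prices have atomless distributions, and fix $\varepsilon>0$. For all large $\Delta$, some static policy satisfies, against smooth learners and for all large $T$,*
$$\mathrm{Rev}_T(v)\ge\mathbb E\big[(1-W_n)^{K-1}\big]\cdot\mathbb E\lfloor\max_iv_i\rfloor_\pi-\varepsilon\qquad\text{whenever }\min_iv_i\ge\varepsilon .$$

**Theorem 5.4 (Optimal Fraction of the Surplus).** *Against $n\ge2$ smooth learners, the following hold.*

1. *For every $H>1$,*
$$\frac{1-1/e}{2}\,\Psi_n\Big(\frac1{1+\ln H}\Big)\le\rho_n(H)\le\Psi_n\Big(\frac1{1+\ln H}\Big).$$
2. *For fixed $n$ and $H\to\infty$,*
$$\rho_n(H)\sim\frac{(\ln\ln H)^{n-1}}{(n-1)!\,\ln H}.$$
3. *If $H\to\infty$ and $(n-\ln\ln H)/\sqrt{\ln\ln H}\to x\in[-\infty,\infty]$, then $\rho_n(H)\to\Phi(x)$, where $\Phi$ is the standard normal distribution function.*
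4. *The additive loss satisfies $2^{-n-1}\le1/e_n\le\gamma_n\le2^{1-n/2}$.*

## 6 Deterministic Truthful Auctions

In a deterministic auction, a bid that teaches the weaker bidder something is a bid with which the stronger bidder can lose the whole item. If the stronger bidder has much more at stake, he abandons such bids before the weaker one has recorded anything useful.

**Theorem 6.1 (Deterministic Characterization).** *Against two MWU bidders, deterministic static policies attain a guarantee $R$ if and only if $R\le P_1X$ for some distribution function $X$. Their best additive loss is $1/e$, and their best fraction is $1/(1+\ln H)$.*

The separation persists in the i.i.d. regular model of Aggarwal et al. (2024). Let $F_H$ be the distribution on $B_\Delta$ with $\Pr[v\ge s]=(1-s)/(1+Hs)$ at grid points $s$.

**Theorem 6.2 (I.I.D. Regular Values).** *The distribution $F_H$ is regular. Fix $n\ge2$, draw the values of $n$ MWU bidders independently from $F_H$, and let $T$, $\Delta$ and $H$ tend to infinity in this order. The optimal expected revenue, over all policies or over static ones, is*
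$$(1+o(1))\frac{(\ln\ln H)^{n-1}}{(n-1)!}$$
*times Myerson's revenue. For $n=2$, the best deterministic static policy earns $O(\ln\ln\ln H)$ times Myerson's revenue.*

## 7 Conclusion

For MWU bidders with persistent values, the operator $P_n$ takes the place of Myerson's payment formula in prior-free revenue maximization. It is exact for two bidders, and it gives the optimal fraction of the surplus up to an absolute constant for any number of bidders.

For $n\ge3$ we have not characterized all attainable guarantees or found the exact exponent of $\gamma_n$. Our constructions use full feedback and, for $n\ge3$, very fine grids. We also assume that the algorithms are given the true values. Users of our auctions may gain by misreporting to their own algorithms.

## A Omitted Details from Section 3

Fix $b_{-i}$ in a truthful auction. Let $dx(b)$ and $dp(b)$ be the increments of $x_i$ and $p_i$ from bid $b-1/\Delta$ to bid $b$. Truthfulness at these two values gives
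$$(b-1/\Delta)\,dx(b)\le dp(b)\le b\,dx(b).$$
In particular $dx(b)\ge0$, and the utility increment is at least $(v_i-b)\,dx(b)\ge0$ for $b\le v_i$. So for monotone learners, $\mu_i^t$ is nondecreasing on $B_\Delta\cap[0,v_i]$. Also, bid $0$ pays nothing. Summing the increments gives, for $b_i\le\theta$,
$$p_i(b)\le\int_0^\theta\big(x_i(\theta,b_{-i})-x_i(s,b_{-i})\big)ds, \tag{5}$$
where $s$ is rounded down to the grid.

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, fix the sequence of auctions and a function $f:B_\Delta^m\to[0,1]$. In every round,*
$$\mathbb E[f(b_{-i}^t)\mid v_i]\le\Psi_n(\mathbb Ef(v_{-i})).$$

*Proof.* For $g\ge0$, let $M_jg(y)$ be the largest average of $g$ over a grid interval $[a,y_j]$ in coordinate $j$, with the other coordinates fixed. Given the values and the past, the law of $b_{-i}^t$ is a mixture of uniform laws on boxes with upper corner $v_{-i}$. The conditional mean of $f(b_{-i}^t)$ is therefore at most $M_1\cdots M_mf(v_{-i})$.

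We claim that, under the law of $v_{-i}$,
$$\lambda\Pr[M_jg>\lambda]\le\mathbb E[g;\ M_jg>\lambda]. \tag{6}$$
Condition on the other coordinates. A nonincreasing mass function is a mixture of uniform ones on initial segments, so we may assume that coordinate $j$ is uniform on such a segment.

Take the largest $y$ in the segment with $M_jg(y)>\lambda$, and the shortest interval $[a,y]$ with average above $\lambda$. Every proper final part of this interval has average at most $\lambda$, so every initial part has average above $\lambda$. Hence $[a,y]\subseteq\{M_jg>\lambda\}$. Repeating to the left of $a$ partitions $\{M_jg>\lambda\}$ into intervals with average above $\lambda$. This proves (6).

Let $g^*$ be the nonincreasing rearrangement of $g$ on $(0,1)$. If $\lambda<(M_jg)^*(u)$, then $u'=\Pr[M_jg>\lambda]>u$. By (6),
$$\lambda\le\frac1{u'}\int_0^{u'}g^*\le\frac1u\int_0^ug^* .$$
Thus $(M_jg)^*(u)\le\mathbb Eg^*(uU)$ for a uniform $U$. Apply this $m$ times and integrate over $u$:
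$$\mathbb E\,M_1\cdots M_mf\le\mathbb Ef^*(W_n)=\int_0^1\Psi_n(\Pr[f>\lambda])\,d\lambda\le\Psi_n(\mathbb Ef).$$
The last step is Jensen's inequality. ∎

*Proof of Theorem 3.1.* Condition on the sequence of auctions and apply Lemma A.1 to the integrand of (5), for each $s$ and each round. Then average over rounds and over the policy, using the concavity of $\Psi_n$. ∎

*Proof of Corollary 3.2.* For small $\lambda>0$, take a policy from Definition 2.2 with $\varepsilon=\lambda^2$ and $\Delta\ge1/\varepsilon$. Draw $v_2,\dots,v_n$ independently and uniformly from $B_\Delta\cap[0,\lambda]$. These bidders pay at most $\lambda$ in total. The probability that one of them has value below $\varepsilon$ is at most $2n\lambda$. Theorem 3.1 therefore gives a distribution function $X_\lambda$ with
$$R(\theta)\le P_nX_\lambda(\theta)+(2n+2)\lambda\qquad\text{for all grid points }\theta\ge\lambda .$$

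Along some sequence $\lambda\to0$, the $X_\lambda$ converge weakly to a distribution function $X$. Fix $\theta>0$ and round it up to a grid point $\theta_\lambda$. Then $R(\theta)\le R(\theta_\lambda)$, $\limsup X_\lambda(\theta_\lambda)\le X(\theta)$, and $X_\lambda\to X$ almost everywhere. The reverse Fatou lemma gives $R(\theta)\le P_nX(\theta)$. ∎

## B Omitted Details from Section 4

*Proof of Lemma 4.1.* All losses lie in $[0,1]$. Let $c\in(0,1]$ be a lower bound on the losses in (a), and let $\beta=(\Delta+1)^{-n}$. Each bidder's most likely bid is his value, so $b_{-j}^t=v_{-j}$ has conditional probability at least $\beta$. In such a round, every $b\in S_j^0\setminus S_j^d$ loses at least $c\kappa^d$. By (2),
$$\mathbb E\mu_j^t(b)\le\mathbb Ee^{-\eta L_j^t(b)}\le(1-\beta\eta c\kappa^d/2)^{t-1}.$$
Let $T_d$ count the rounds with $b^t\notin S^d$, so that $T_0=0$. Summing over $t$, $j$ and $b$ gives
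$$\mathbb ET_d\le\frac{C_1}{\eta\kappa^d},\qquad C_1=\frac{2n(\Delta+1)}{\beta c}.$$

For $b\in S_j^D$, conditions (b) and (c) give $L_j^t(b)\le\sum_{d=1}^D\kappa^dT_{d-1}$. Hence $\mathbb E[\eta L_j^t(b)]\le DC_1\kappa$. Since $\mu_j^t(v_j)\ge\mu_j^t(S_j^D)/|S_j^D|$, the lower bound in (2) yields
$$d_{\rm TV}\big(\mu_j^t,\mathrm{Unif}(S_j^D)\big)=\sum_{b\in S_j^D}\Big(\frac1{|S_j^D|}-\mu_j^t(b)\Big)^+\le1-\mu_j^t(S_j^D)+\Gamma\eta\sum_{b\in S_j^D}L_j^t(b).$$
The expected time average of $1-\mu_j^t(S_j^D)$ is at most $\mathbb ET_D/T$, which tends to zero. Summing over $j$ proves the lemma with $C=n(\Delta+1)\Gamma DC_1$. ∎

*Proof of Proposition 4.3.* Let $\Pi$ be the finite set of all ladder prices and walls in $(0,1)$. Given sets $O_j(b_{-j})\subseteq\Pi$, an *offer auction* draws $(j,s)$ uniformly from $[n]\times\Pi$. It sells to $j$ at price $s$ if $s\in O_j(b_{-j})$ and $b_j>s$. This auction is truthful. Since $\Pi$ avoids the grid, a bid $b_j\le v_j$ has positive loss exactly when $O_j(b_{-j})$ meets $(b_j,v_j)$.

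Let $A_0$ be the selling auction, and let $A_1$ offer every positive ladder price to every bidder. For $1\le d\le D$, define the offer auction $A_{d+1}$ as follows. Let $i'$ be the leader of $y=(s,b_{-j})$, and let $k'$ be his level. Put $s$ in $O_j(b_{-j})$ if all of the following hold:

- $i'\ne j$;
- $s$ is a generation-$d$ wall of $\mathcal Z_{k'}$ in the coordinate that $j$ occupies in $y_{-i'}$;
- $y_{-i'}$ belongs to the set $Z_d$ of $\mathcal Z_{k'}$.

None of these auctions depends on $v$.

Now fix a clear $v$ with leader $i$ of level $k$. In $\mathcal Z_k$, let $d^*$ be the generation of the tile containing $v_{-i}$, and let $c^d$ be the lower corner of the generation-$d$ cube containing $v_{-i}$. Define
$$S_j^1=B_\Delta\cap[\lfloor v_j\rfloor_\pi,v_j],\qquad S_i^{d+1}=S_i^1,\qquad S_{-i}^{d+1}=B_\Delta^m\cap[c^{\min(d,d^*)},v_{-i}].$$
These sets are nested because $v$ is clear, and the last one is (3). We check the conditions of Lemma 4.1. They are immediate for $A_0$ and $A_1$, which use only ladder prices.

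*Condition (a) for $A_{d+1}$.* If $b_j\in S_j^d\setminus S_j^{d+1}$, then $j\ne i$, $d\le d^*$ and $b_j<c_j^d<v_j$. The profile $(c_j^d,v_{-j})$ has the same levels as $v$. Its losing coordinates lie in the same generation-$d$ cube as $v_{-i}$, and this cube is contained in $Z_d$. So $c_j^d\in O_j(v_{-j})$, and $b_j$ has positive loss.

*Condition (b) for $A_{d+1}$.* Let $b_j\in S_j^{d+1}$, $b_{-j}\in S_{-j}^d$ and $s\in(b_j,v_j)$. The profile $y=(s,b_{-j})$ has the same levels as $v$. There are three cases.

- If $j=i$, then $j$ is the leader of $y$.
- If $j\ne i$ and $d\le d^*$, then $s\in(c_j^d,v_j)$ is not a generation-$d$ wall.
- If $j\ne i$ and $d>d^*$, then $y_{-i}\in[c^{d^*},v_{-i}]$. This box lies in the tile of $v_{-i}$, and hence outside $Z_d$.

In each case $s\notin O_j(b_{-j})$, so $b_j$ has no loss.

The mixture in Lemma 4.1 runs $A_0$ with probability at least $1-2\kappa$, and revenues lie in $[0,1]$. There are finitely many profiles $v$, so one sufficiently small $\kappa$ works for all of them. ∎

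## C Omitted Details from Section 5

For a distribution function $X$, let $q(z)=\min\{s:X(s)\ge z\}$ for $z\in(0,1]$, and let $q(z)=0$ for $z\le0$. Since $q(z)>s$ exactly when $z>X(s)$,
$$P_nX(\theta)=\mathbb E\,q(X(\theta)-W_n). \tag{7}$$

**Lemma C.1.** *Let $n\ge1$, and set $\Psi_n(u)=1$ for $u>1$.*

1. *The least $\gamma$ for which some $X$ satisfies $P_nX(\theta)\ge\theta-\gamma$ on $(0,1]$ is $1/e_n$. Moreover, $2^n<e_n\le2^{n+1}$.*
2. *Let $\theta$ be random with $s\Pr[\theta\ge s]\le1/H$ for all $s$. For every event $\mathcal E$ with $w=\mathbb E[\theta;\mathcal E]>0$ and every $X$,*
$$\mathbb E[P_nX(\theta);\mathcal E]\le w\,\Psi_n\big(1/(Hw)\big).$$

*Proof.* (1) Let $\Sigma_k$ be a sum of $k$ independent copies of $W_n$, and let $\nu(z)=\sum_{k\ge0}\Pr[\Sigma_k\le z]$. On $[0,1]$, the function $\nu$ increases continuously and strictly from $1$ to $e_n$. It satisfies $\nu(z)=1+\mathbb E\nu(z-W_n)$ there. Choosing $q=\nu/e_n$ on $(0,1]$ in (7) gives $P_nX(\theta)=(\theta-1/e_n)^+$.

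Conversely, suppose that $P_nX(\theta)\ge\theta-\gamma$ throughout, which forces $\gamma\ge0$. For $\theta<q(z)$ we have $X(\theta)<z$. Letting $\theta$ increase to $q(z)$ in (7) gives
$$q(z)\le\gamma+\mathbb Eq(z-W_n),\qquad z\in(0,1].$$
Iterating gives $q\le\gamma\nu$. At $\theta=1$ we then obtain $1-\gamma\le\gamma\,\mathbb E\nu(1-W_n)=\gamma(e_n-1)$, so $\gamma\ge1/e_n$.

Finally, Wald's identity shows that $2^{-n}e_n$ is the mean of the first partial sum exceeding $1$. That sum lies in $(1,2]$.

(2) The quantity $P_1X(\theta)$ is the revenue of a posted price drawn from $X$, so $\mathbb EP_1X(\theta)\le1/H$. Apply Jensen's inequality to the measure $\mathbf 1_{\mathcal E}\mathbf 1\{s\le\theta\}\,ds\,d\!\Pr$, which has total mass $w$. ∎

The next two constructions draw a ladder and randomly shifted tilings once, and then repeat the auction of Proposition 4.3. Almost surely, no positive ladder price or wall lies on the grid. The positive prices are atomless, so as $\sigma\to0$ the probability that $v$ is not clear tends to zero, uniformly over profiles with $\min_iv_i\ge\varepsilon$. Fatou's lemma lets us average the conclusion of Proposition 4.3 over the initial draw. It therefore suffices to bound the selling auction's revenue under (3), for small fixed $\sigma$ and $\Delta\to\infty$.

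*Proof of Theorem 5.1.* Necessity is Corollary 3.2. The right side of (4) is at least $P_2X(v_H)-\varepsilon$, so it remains to prove (4).

Draw $\xi$ and $\zeta$ independently and uniformly from $(0,1)$. Use the ladder $\pi_k=(k-\xi)/K$ for $1\le k\le K$. Let $z_k$ be the left limit of $X$ at $\pi_{k+1}$ for $k<K$, and let $z_K=1$. With $\langle\cdot\rangle$ denoting the fractional part, set
$$r(b)=\big\lfloor q(\langle\zeta-b/\sigma\rangle)\big\rfloor_\pi .$$
Let $\mathcal Z_k$ have depth one, with walls at the points $s$ for which $\zeta-s/\sigma\equiv z_k\pmod1$.

Condition on a ladder for which $v$ is clear. Let $k$ be the leader's level, let $j$ be the other bidder, and put $W=(b_j-a_k(v_j))/\sigma$. The ratio $(v_j-a_k(v_j))/\sigma$ is uniform on $(0,1)$. Given this ratio, $v_j-b_j$ is uniform on the multiples of $1/\Delta$ in $[0,v_j-a_k(v_j)]$. So the law of $W$ depends on neither $v$ nor $k$, and it converges to that of $W_2$ as $\Delta\to\infty$. The distribution functions converge uniformly, because $\Psi_2$ is continuous.

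If $W<z_k$, the reserve is $\lfloor q(z_k-W)\rfloor_\pi\le\pi_k$, and the leader buys. He pays at least this reserve and at least $\lfloor v_L\rfloor_\pi$. Since $z_k\ge X(v_H)$, the expected revenue is at least
$$\mathbb E\big[\max\{v_L,q(X(v_H)-W)\};\ W<X(v_H)\big]-1/K .$$
The expectation equals
$$v_L\Pr[W<X(v_H)]+\int_{v_L}^{v_H}\Pr[W<X(v_H)-X(s)]\,ds .$$
Take $K$ large, then $\sigma$ small, then $\Delta$ large. ∎

*Proof of Corollary 5.2.* The first claim follows from Theorem 5.1 and Lemma C.1. For the second, take $X(s)=s$ in (4). As $\Delta\to\infty$, the mean of its first two terms over uniform values tends to
$$\int_0^1s^2\Psi_2(s)\,ds+\int_0^1(1-s)^2\Psi_2(s)\,ds=\frac5{16}+\frac{25}{144}=\frac{35}{72}.$$
Profiles with $v_L<\varepsilon$ have probability $O(\varepsilon)$. Some realization of the initial draw does at least as well as the average. ∎

**Lemma C.2 (Hyperbolic Tilings).** *For each $m\ge1$ there is a sequence of $\mathbb Z^m$-periodic nested tilings of mesh one, with periodic functions $\phi\ge0$, such that:*

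1. *if $y'_j=a_j(y)+w_j(y_j-a_j(y))$ with all $w_j\in[0,1]$, then $\phi(y')=\phi(y)\prod_jw_j$;*
2. *for $Y$ uniform on $[0,1)^m$, the law of $\phi(Y)$ converges along the sequence to the uniform law on $[0,1]$.*

*Here $a_j(y)$ is the $j$-th coordinate of the anchor.*

*Proof.* Fix $c\in(0,1)$, $N$ and $D$. Divide $[0,1)^m$ into cubes of side $1/N$. Let $G$ be the union of those whose lower corner has coordinate product at most $c$. This set is downward closed, and
$$\Big\{x:\prod_jx_j\le c\Big\}\subseteq G\subseteq\Big\{x:\prod_jx_j\le c+m/N\Big\}.$$
For $d<D$, obtain $Z_{d+1}$ by deleting from each generation-$d$ cube of $Z_d$ its scaled copy of $G$. This defines a nested tiling.

Let $x(y)\in[0,1)^m$ be the relative position of $y$ in the cube of its tile, and put $\phi(y)=c^{-1}\prod_jx_j(y)$. Property 1 holds because $[a(y),y]$ lies in one tile.

The event $Y\in Z_D$ has probability $(1-|G|)^{D-1}$. Conditionally on its complement, $x(Y)$ is uniform on $G$. Hence, for $w\in(0,1]$, letting $D\to\infty$ and then $N\to\infty$ gives
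$$\Pr[\phi(Y)\le w]\to\Psi_m(cw)/\Psi_m(c).$$
By the formula for $\Psi_m$, this ratio tends to $w$ as $c\to0$. A diagonal sequence gives property 2. ∎

*Proof of Proposition 5.3.* Take a tiling from Lemma C.2. Draw $\zeta_0,\dots,\zeta_K$ uniformly from $[0,1)^m$, independently of each other and of the ladder. Let $\mathcal Z_k$ be the preimage of the tiling under $y\mapsto y/\sigma+\zeta_k$, and let $\phi_k(y)=\phi(y/\sigma+\zeta_k)$. Set $r(y)=\pi_k$, where $k\in\{1,\dots,K\}$ minimizes $\phi_k(y)$.

Condition on a ladder for which $v$ is clear. Let the leader $i$ have level $k\ge1$; level zero contributes nothing to the claimed bound. The point $Y=v_{-i}/\sigma+\zeta_k$ is uniform modulo $\mathbb Z^m$. Under (3), $v_{-i}-b_{-i}$ is uniform on the grid points of the box $[0,\sigma(Y-a(Y))]$. So the law of $\phi_k(b_{-i})$ depends on neither $v$ nor $k$. By property 1, as $\Delta\to\infty$ it converges to the law of $\phi(Y)U_1\cdots U_m$, with independent uniform $U_j$.

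The bids in (3) do not depend on $\zeta_l$ for $l\ne k$. The $K-1$ competing numbers $\phi_l(b_{-i})$ are therefore independent copies of $\phi(Y)$, and they are independent of $\phi_k(b_{-i})$.

Being the strict minimum is an open condition. Apply the portmanteau theorem as $\Delta\to\infty$, and again along the sequence of Lemma C.2. For a suitable tiling and all large $\Delta$, the probability that $r(b_{-i})=\pi_k$ is, up to an arbitrarily small error, at least
$$\Pr\big[W_n<\min\{U'_1,\dots,U'_{K-1}\}\big]=\mathbb E(1-W_n)^{K-1},$$
where the $U'_l$ are further independent uniform variables. On this event the leader pays $\pi_k=\lfloor\max_jv_j\rfloor_\pi$. ∎

*Proof of Theorem 5.4.* Write $\Lambda=\ln H$. For the upper bound, let $\theta\in[1/H,1]$ satisfy $\Pr[\theta\ge s]=1/(Hs)$. Then $\mathbb E\theta=(1+\Lambda)/H$. Corollary 3.2 and Lemma C.1(2) give $\rho_n(H)\le\Psi_n(1/(1+\Lambda))$.

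For the lower bounds, fix $h>0$ and put $J=\lceil\Lambda/h\rceil$. Use the $J+1$ positive prices $e^{-h(l+\xi)}$, $0\le l\le J$, with $\xi$ uniform on $(0,1)$. For $\theta\in[1/H,1]$, the quantity $\ln(\theta/\lfloor\theta\rfloor_\pi)$ is uniform on $[0,h)$. Thus $\mathbb E\lfloor\theta\rfloor_\pi=\theta(1-e^{-h})/h$.

Let $V$ be the minimum of $J$ independent uniform variables. Then $\mathbb E(1-W_n)^J=\mathbb E\Psi_n(V)$. By concavity and monotonicity, $\Psi_n(V)\ge\Psi_n(u)\min\{1,V/u\}$. So Proposition 5.3 gives, for every $u\in(0,1]$,
$$\rho_n(H)\ge\frac{1-e^{-h}}h\cdot\Psi_n(u)\cdot\frac1u\int_0^u(1-z)^Jdz . \tag{8}$$
The last factor is at least $1-Ju/2$.

*Part 1.* Take $h=1$ and $u=1/(1+\Lambda)$, so that $Ju\le1$.

*Part 2.* Fix $h$ and take $u=h^2/\Lambda$. As $H\to\infty$, the last factor of (8) tends to $(1-e^{-h})/h$. Also
$$\Psi_n(u)\sim h^2\frac{(\ln\Lambda)^{n-1}}{(n-1)!\,\Lambda}.$$
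The ratio of (8) to the upper bound therefore tends to $(1-e^{-h})^2$. Let $h\to\infty$.

*Part 3.* For fixed $C>0$, $\Psi_n(C/\Lambda)$ is the probability that a Poisson variable of mean $\ln(\Lambda/C)$ is below $n$. This tends to $\Phi(x)$ by the central limit theorem, and so does the upper bound. With $u=h^2/\Lambda$, the right side of (8) tends to $((1-e^{-h})/h)^2\Phi(x)$. Let $h\to0$.

*Part 4.* The lower bounds follow from Corollary 3.2 and Lemma C.1(1). For the upper bound, use $\pi_k=(k-\xi)/K$ in Proposition 5.3. Since $\mathbb EW_n=2^{-n}$, the loss is at most $1/K+(K-1)2^{-n}$. Take $K=\lceil2^{n/2}\rceil$. ∎

## D Omitted Details from Section 6

In a deterministic truthful auction, bidder $i$ wins exactly when his bid reaches a threshold $\tau_i(b_{-i})\in B_\Delta\cup\{\infty\}$. By the inequalities at the start of Appendix A, he then pays between $\tau_i-1/\Delta$ and $\tau_i$. Otherwise he pays nothing.

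**Lemma D.1.** *Let two MWU bidders with values $v_1=\theta>0$ and $v_2$ play a fixed deterministic truthful auction. Let $\bar b$ be uniform on $B_\Delta\cap[0,v_2]$, and let $\delta\in(0,1)$. In every round $t$, the expected payment of bidder 1 is at most*
$$\mathbb E[\tau_1(\bar b);\ \tau_1(\bar b)\le\theta]+\delta\theta+\frac{2\Gamma(v_2+1/\Delta)}{\delta^3}+\theta\Pr[(1-\delta)\theta<\tau_1(b_2^t)\le\theta]. \tag{9}$$

*Proof.* Call $b_2$ *cheap* if $\tau_1(b_2)\le(1-\delta)\theta$. The last term of (9) covers payments against bids that are not cheap. A *miss* is a round in which $b_2^t$ is cheap and bidder 1 loses.

*Step 1: misses are rare.* For $b<(1-\delta)\theta$, let $c^t(b)$ count the rounds before $t$ in which $b$ would have lost against a cheap bid. There are at least $\delta\theta\Delta$ grid bids in $[(1-\delta)\theta,\theta]$. Each is ahead of $b$ in cumulative utility by at least $\delta\theta c^t(b)$. Hence
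$$\mu_1^t(b)\le\frac{e^{-\eta\delta\theta c^t(b)}}{\delta\theta\Delta}.$$
There are at most $\theta\Delta$ such bids $b$. By conditional independence of the two bids,
$$\mathbb E[\#\text{misses}]=\mathbb E\sum_{b,t}\mu_1^t(b)\big(c^{t+1}(b)-c^t(b)\big)\le\frac1\delta\sum_{k\ge0}e^{-\eta\delta\theta k}\le\frac2{\eta\delta^2\theta}.$$

*Step 2: useful learning by bidder 2 causes misses.* Let $I_a=B_\Delta\cap[a,v_2]$ and $n_a=|I_a|$. Write $\mu_2^t=\sum_a\alpha_a^t\,\mathrm{Unif}(I_a)$, where for $a>0$
$$\alpha_a^t=n_a\big(\mu_2^t(a)-\mu_2^t(a-1/\Delta)\big).$$
The losses of $a$ and $a-1/\Delta$ differ only in rounds with $\tau_2(b_1)=a$, and then by at most $n_a/\Delta$. Therefore
$$\alpha_a^t\le\frac{\Gamma\eta}\Delta\,n_a^2\mu_2^t(a)\cdot\#\{t'<t:\tau_2(b_1^{t'})=a\}.$$
Under MWU, the ratio $\mu_2^t(b)/\mu_2^t(a)$ is nondecreasing in $t$ for $b\ge a$. So $\mu_2^t(a)/\mu_2^t(I_a)$ is nonincreasing in $t$. Also $\mu_2^{t'}(I_a)\ge n_a/n_0$. For $t'<t$, these facts give $n_a\mu_2^t(a)\le n_0\mu_2^{t'}(a)$, and hence
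$$\alpha_a^t\le\frac{\Gamma\eta n_0}\Delta\sum_{t'<t:\ \tau_2(b_1^{t'})=a}n_a\mu_2^{t'}(a).$$

Call $a>0$ *active* if at least a $\delta$ fraction of $I_a$ is cheap. When $\tau_2(b_1^{t'})=a$, every bid in $I_a$ wins for bidder 2, so bidder 1 loses against it. If $a$ is active, the probability of a miss, given the past and $b_1^{t'}$, is thus at least $\delta n_a\mu_2^{t'}(a)$. By Step 1,
$$\mathbb E\sum_{a\text{ active}}\alpha_a^t\le\frac{\Gamma\eta n_0}{\Delta\delta}\,\mathbb E[\#\text{misses}]\le\frac{2\Gamma(v_2+1/\Delta)}{\delta^3\theta}.$$

*Step 3: payments against cheap bids.* Split $\mu_2^t$ into its components. The component $a=0$ contributes at most the first term of (9). The inactive components with $a>0$ contribute at most $\delta\theta$. The active ones contribute at most $\theta$ times their expected weight, which gives the third term. ∎

*Proof of Theorem 6.1.* Suppose that $R$ is attained. Use the instance from the proof of Corollary 3.2 with $n=2$, and take $\delta=\lambda^{1/4}$. Let $X_\lambda$ and $\tilde X_\lambda$ be the distribution functions of $\min\{\tau_1(\bar b),1\}$ and $\min\{\tau_1(v_2),1\}$, where $v_2$ and the auction are random. Neither depends on $\theta$. Average (9), using Lemma A.1 and concavity on its last term. For grid points $\theta\ge\lambda$ we obtain
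$$R(\theta)\le P_1X_\lambda(\theta)+\Psi_2\big(\tilde X_\lambda(\theta)-\tilde X_\lambda((1-\delta)\theta)\big)+O(\lambda^{1/4}).$$

Pass to weak limits $X$ and $\tilde X$ as before. The middle term vanishes at every continuity point of $\tilde X$ in $(0,1)$, so $R\le P_1X$ at these points. The inequality extends to $(0,1)$, because $R$ is nondecreasing and $P_1X$ is right-continuous. It extends to $1$, because $R$ is continuous there and $P_1X$ is nondecreasing.

Conversely, draw $Q$ from $X$ once. The case $Q=0$ contributes nothing to $P_1X$. Otherwise choose a positive price in $(Q-\varepsilon/2,Q)$ outside the grid. Offer it to bidder 1 and, if he declines, to bidder 2. If $\max_iv_i\ge Q$, the first bidder whose value exceeds the price receives the offer in every round. By (2), he declines it $o(T)$ times in expectation. So every guarantee below $P_1X$ is attained.

Lemma C.1 with $n=1$ gives the additive loss $1/e$, and also the upper bound $1/(1+\ln H)$ on the fraction, as in Theorem 5.4. That fraction is attained by $X(\theta)=(1+\ln(H\theta))/(1+\ln H)$ on $[1/H,1]$, with $X=0$ below $1/H$. ∎

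*Proof of Theorem 6.2.* The distribution $F_H$ is obtained by rounding down a variable with the decreasing density $f(s)=(1+H)/(1+Hs)^2$. Its mass function is therefore nonincreasing. Its virtual values are slopes of consecutive chords of the concave revenue curve $z(1-z)/(1+Hz)$, so it is regular.

Write $\Lambda=\ln H$. For large $\Delta$, direct integration gives
$$s\Pr[v_i\ge s]\le\frac1H,\qquad\mathbb Ev_i=\frac{\Lambda+O(1)}H,\qquad\mathbb E\max_iv_i=\frac{n\Lambda+O(1)}H .$$
Myerson's revenue is at most $n/H$, and a posted price of $H^{-1/2}$ earns $(1-o(1))n/H$.

By Theorem 3.1 and Lemma C.1(2), every policy earns at most
$$n\,\mathbb Ev_1\cdot\Psi_n\Big(\frac1{H\,\mathbb Ev_1}\Big)=(1+o(1))\frac nH\cdot\frac{(\ln\Lambda)^{n-1}}{(n-1)!}.$$
Static policies earn arbitrarily close to $\rho_n(H)(\mathbb E\max_iv_i-1/H)$ or more. This matches the upper bound by Theorem 5.4(2).

Now let $n=2$ and let the policy be deterministic static. By symmetry, it suffices to bound the payment of bidder 1, whose value we call $\theta$.

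On the event $\theta\le\Lambda^4/H$, apply Theorem 3.1 and Lemma C.1(2), with $w\le\ln(1+\Lambda^4)/H$. The contribution of this event is $O(\ln\ln\Lambda)/H$.

The complementary event has probability at most $\Lambda^{-4}$. On it, apply (9) with $\delta=1/\Lambda$. The first term is the revenue of a posted price independent of $\theta$, so it contributes at most $1/H$. The second term contributes $O(1/H)$. The third contributes $O(\Lambda^3\cdot(\Lambda/H)\cdot\Lambda^{-4})=O(1/H)$.

For the last term, note that $sf(s)\le2/(Hs)$. So for large $\Delta$, uniformly in $\tau$,
$$\mathbb E[\theta;\ (1-\delta)\theta<\tau\le\theta]=O(\delta/H).$$
Lemma A.1 and Jensen's inequality bound the contribution of this term by $\mathbb E\theta\cdot\Psi_2(O(\delta/\Lambda))=o(1/H)$. The total revenue is therefore $O(\ln\ln\ln H)/H$. ∎
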